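# A BRJUNO-TYPE CONDITION FOR THE CONVERGENCE OF SECANT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified theory of Argyros and Magreñán for secant-type methods requires the parameters $\theta_n$ to be bounded. We determine how far this requirement can be relaxed. To every real sequence $\{\theta_n\}$ we attach a number $\rho\in[0,1]$. Under their Lipschitz conditions, a local or semilocal convergence theorem with positive constants exists if and only if $\rho>0$. We also find the best radius and the best semilocal region up to absolute constant factors. If $\theta_n$ stays away from $1$, then $\rho>0$ is equivalent to $\sum\varphi^{-n}\log^+|1-\theta_n|<\infty$, where $\varphi$ is the golden ratio. The obstruction already occurs for a single equation. For every real polynomial, the distance from a simple real zero with nonzero second derivative to the complex starting pairs at which the method breaks down is comparable to $\rho$.

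## 1. Introduction

Let $F$ be a Fréchet-differentiable operator from an open convex subset $D$ of a Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We approximate a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

by the secant-type method

$$x_{n+1}=x_n-\mathcal A_n^{-1}F(x_n),\quad \mathcal A_n=\delta F(x_n,y_n),\quad y_n=\theta_nx_n+(1-\theta_n)x_{n-1}\qquad(n\ge0). \tag{1.2}$$

Here $\delta F:D\times D\to\mathcal L(\mathcal X,\mathcal Y)$ is a consistent approximation of $F'$, and $\{\theta_n\}$ is a prescribed real sequence. The choice $\theta_n=1$ gives Newton's method, $\theta_n=0$ gives the secant method, and constants in $[0,1]$ give the secant-like methods of [9]. The method is *well defined* if all $x_n,y_n$ lie in $D$ and all $\mathcal A_n$ are invertible. We write

$$\lambda_n=|1-\theta_n|,\qquad\text{so that}\qquad \|y_n-x_n\|=\lambda_n\|x_n-x_{n-1}\|.$$

Argyros and Magreñán [4] analysed these methods together, assuming that

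$$|1-\theta_n|\le\lambda,\qquad 1+|\theta_n|\le\mu\qquad\text{for all }n. \tag{1.3}$$

For a Lipschitz constant $K$ and a center-Lipschitz constant $K_0$ they obtained the radius of convergence

$$R^*=\frac1{(2\lambda+1)K+(\lambda+\mu)K_0}. \tag{1.4}$$

This radius and their semilocal criteria become void when $\{\theta_n\}$ is unbounded. Further sufficient conditions for secant-type and related methods appear in [2, 3, 10], and optimal radii for Newton's method appear in [7]. The classical theory of consistent approximations [11, §11.2] allows arbitrary difference steps, but assumes that they remain small. For (1.2), whether they remain small is the point at issue. We know of no earlier necessary and sufficient condition on $\{\theta_n\}$.

We show that the number $\rho$ defined in (2.2) takes the place of (1.3).

* The best radius of convergence lies between $\rho/(9K_0)$ and $15\rho/K_0$, for every real sequence and every $K\ge K_0$ (Theorem 4.1). The best semilocal region is determined within a factor of $288$ (Theorems 3.2 and 3.3).
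* With $\varphi=(1+\sqrt5)/2$, the condition
$$\mathcal B:=\sum_{n=0}^\infty\varphi^{-n}\log^+\lambda_n<\infty \tag{1.5}$$
implies $\rho>0$. It is equivalent to $\rho>0$ when $\inf\lambda_n>0$ (Lemma 2.2).
* The same number governs the method with ordinary divided differences at any simple real zero of a real $C^3$ function with $f''(x^*)\ne0$. If $\rho=0$, the nodes $y_n$ leave a fixed neighborhood of $x^*$ from arbitrarily close starting pairs. For polynomials, complex starting pairs leading to division by zero then accumulate at $(x^*,x^*)$ (Theorems 4.2 and 4.3).
* Suppose that $\lambda_n\ge1$ is eventually log-convex, that (1.5) fails, and that $f''$ lies between two positive constants on $\mathbb R$. Then no real orbit converges to a simple zero of $f$ unless it lands on it (Theorem 4.5).

This picture is modelled on the theorems of Brjuno [6] and Yoccoz [13], in which a weighted logarithmic series decides linearizability and the quadratic polynomial is a universal test case. We do not use those theorems. Series with geometric weights also control non-autonomous basins of attraction [1, §4]. Majorants with Fibonacci exponents are classical for the secant method [11, 12]. The main difficulty in the lower bounds for a fixed function is that the two terms of $y_n$ may cancel. We handle this by an elementary form of parameter exclusion, an idea familiar from [5].

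Section 2 treats the scalar sequences. Sections 3 and 4 give the semilocal and the local results, and Section 5 contains examples.

## 2. Majorizing sequences for arbitrary parameters

Let $\Phi_0=0,\ \Phi_1=1,\ \Phi_2=1,\dots$ be the Fibonacci numbers. Recall that $\varphi^{n-2}\le\Phi_n\le\varphi^{n-1}$ for $n\ge1$. For $\alpha\ge0$, $\beta>0$ and $1\le b\le\infty$ define

$$t_{-1}=\alpha,\quad t_0=\beta,\quad p_n=\max\{t_n,\lambda_nt_{n-1}\},\quad t_{n+1}=t_n\min\{bp_n,\max\{\beta,p_n\}\}. \tag{2.1}$$

For $b=1$ the last formula reads $t_{n+1}=t_np_n$. Let $\mathcal T_b$ be the set of pairs $(\alpha,\beta)$ for which $p_n\le1$ for all $n\ge0$, and put

$$\rho=\sup\big(\{0\}\cup\{r>0:(r,r)\in\mathcal T_1\}\big). \tag{2.2}$$

The numbers $t_n$ and $p_n$ are continuous in $(\alpha,\beta)$. They are nondecreasing in $\alpha$, $\beta$, $b$ and each $\lambda_k$. On $\mathcal T_b$ we have $1\ge t_0\ge t_1\ge\cdots>0$.

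**Lemma 2.1.** (a) *If $b<\infty$, then $b^{-1}\mathcal T_1\subseteq\mathcal T_b\subseteq\mathcal T_1$.*

(b) *If $\rho>0$, $b=1$ and $\alpha=\beta=\kappa\rho$ with $0<\kappa\le1$, then $t_n\le\rho\,\kappa^{\Phi_{n+2}}$ and $p_n\le\kappa^{\Phi_{n+1}}$ for all $n\ge0$.*

*Proof.* (a) The second inclusion follows from monotonicity. For the first, start (2.1) at $(\alpha/b,\beta/b)$. Since $bt_{n+1}\le(bt_n)(bp_n)$, the sequence $\{bt_n\}$ is dominated by the sequence with $b=1$ started at $(\alpha,\beta)$.

(b) By continuity, $(\rho,\rho)\in\mathcal T_1$. Let $\bar t_n\le\rho$ and $\bar p_n\le1$ be the corresponding sequences. Induction gives $t_n\le\kappa^{\Phi_{n+2}}\bar t_n$ and $p_n\le\kappa^{\Phi_{n+1}}\bar p_n$. $\square$

**Lemma 2.2.** *If $\lambda_n\ge1$ for all $n$, then*

$$\log\frac1\rho=\sup_{n\ge0}\frac1{\Phi_{n+1}}\Big(\log\lambda_n+\sum_{k<n}\Phi_{n-k-1}\log\lambda_k\Big). \tag{2.3}$$

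*For every sequence, $\rho\ge e^{-\varphi\mathcal B}$. If $\lambda_n\ge\varepsilon$ for all $n$, where $0<\varepsilon\le1$, then $\rho\le\varepsilon^{-1}e^{-\mathcal B/\varphi^2}$.*

*Proof.* Take $b=1$ and $\alpha=\beta=r$. Suppose first that all $\lambda_n\ge1$. As long as $p_0,\dots,p_{n-1}\le1$ we have $t_n\le t_{n-1}$, and by induction

$$t_n=r^{\Phi_{n+2}}\prod_{k<n}\lambda_k^{\Phi_{n-k}},\qquad p_n=\lambda_nt_{n-1}=\lambda_nr^{\Phi_{n+1}}\prod_{k<n}\lambda_k^{\Phi_{n-k-1}}.$$

This proves (2.3). The weight of $\log\lambda_k$ in (2.3) never exceeds $\varphi^{1-k}$, and it tends to $\varphi^{-k-2}$ as $n\to\infty$. Hence $\mathcal B/\varphi^2\le\log(1/\rho)\le\varphi\mathcal B$.

In general, let $\hat\rho$ correspond to $\hat\lambda_n=\max\{1,\lambda_n\}$, which has the same $\mathcal B$. Monotonicity gives $\rho\ge\hat\rho$. If $\lambda_n\ge\varepsilon$, then $\lambda_n\ge\varepsilon\hat\lambda_n$. The sequences for $\hat\lambda_n$ started at $(\varepsilon r,\varepsilon r)$ then satisfy $\hat t_n\le\varepsilon t_n$ and $\hat p_n\le p_n$, by induction. Thus $\hat\rho\ge\varepsilon\rho$. $\square$

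**Lemma 2.3.** *We have $\bigcap_{b<\infty}\mathcal T_b=\mathcal T_\infty$. This set contains a pair with $\alpha>0$ if and only if there is $\Lambda\ge1$ with $\lambda_n\le\Lambda^{n+1}$ for all $n$.*

*Proof.* All $p_k$ are positive. So for fixed $(\alpha,\beta)$ and $n$, the value of $p_n$ for large $b$ equals its value for $b=\infty$. Together with monotonicity, this proves the first assertion.

Let $b=\infty$. Then $t_{n+1}\ge\beta t_n$, so $p_n\le1$ implies $\lambda_n\le\beta^{-n}$ for $n\ge1$. Conversely, if $\lambda_n\le\Lambda^{n+1}$, take $\alpha=\beta=\Lambda^{-3}$. Induction gives $t_n\le\Lambda^{-n-3}$ and $p_n\le\Lambda^{-1}$. $\square$

## 3. Semilocal convergence and its limits

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. The following class is that of [4, Definition 3.1], without (1.3), without the convergence criterion, and with a fixed ball in the domain condition. Our counterexamples have $D=\mathbb R$, so they satisfy any domain condition.

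**Definition 3.1.** Let $0<l_0\le l<\infty$, $\nu>0$ and $c\ge0$. A problem $(F,\delta F,x_{-1},x_0)$ belongs to $\mathcal K(l_0,l,\nu,c)$ if $D$ contains $x_{-1}$, $y_0$ and $\overline U(x_0,1/(8l_0))$, the operator $\mathcal A=\delta F(x_0,y_0)$ is invertible,

$$\|x_0-x_{-1}\|\le c,\qquad \|\mathcal A^{-1}F(x_0)\|\le\nu,$$

and for all $x,y,z\in D$

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(z))\|\le l(\|x-z\|+\|y-z\|), \tag{3.1}$$

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(x_0))\|\le l_0(\|x-x_0\|+\|y-x_0\|). \tag{3.2}$$

Throughout this section $b=l/l_0$. Note that (3.1) forces $\delta F(z,z)=F'(z)$.

**Theorem 3.2.** *Suppose that $(\alpha,\beta)=(24l_0c,24l_0\nu)$ belongs to $\mathcal T_b$. Then for every problem in $\mathcal K(l_0,l,\nu,c)$ the method is well defined and converges to a solution of (1.1). Moreover,*

$$24l_0\|x_{n+1}-x_n\|\le2^{-n}t_n\qquad(n\ge0). \tag{3.3}$$

*Proof.* Estimate (3.3) holds for $n=0$. Assume it up to the index $n$. For $0\le k\le n+1$ we then have

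$$24l_0\|x_k-x_0\|\le2\beta\le2,\qquad 24l_0\|y_k-x_k\|\le\lambda_kt_{k-1}\le p_k\le1.$$

Hence $x_k,y_k\in D$, and (3.2) gives

$$\|\mathcal A^{-1}(\mathcal A_k-F'(x_0))\|\le\frac{4\beta+p_k}{24},\qquad \|\mathcal A^{-1}(\mathcal A-F'(x_0))\|\le\frac{p_0}{24}.$$

It follows that $\|\mathcal A^{-1}\mathcal A_{n+1}-I\|\le1/4$. By the Banach lemma, $\mathcal A_{n+1}$ is invertible and $\|\mathcal A_{n+1}^{-1}\mathcal A\|\le4/3$.

For $z$ on the segment $[x_n,x_{n+1}]$, conditions (3.1) and (3.2) yield

$$\|\mathcal A^{-1}(F'(z)-\mathcal A_n)\|\le\frac{\min\{b(2t_n+p_n),\,8\beta+p_n\}}{24}\le\frac38\,\frac{t_{n+1}}{t_n}.$$

Since $F(x_{n+1})=F(x_{n+1})-F(x_n)-\mathcal A_n(x_{n+1}-x_n)$, we obtain

$$\|\mathcal A^{-1}F(x_{n+1})\|\le\frac38\,\frac{t_{n+1}}{t_n}\,\|x_{n+1}-x_n\|. \tag{3.4}$$

Multiplying by $4/3$ gives (3.3) for $n+1$. Thus $\{x_n\}$ is a Cauchy sequence, and by (3.4) its limit solves (1.1). $\square$

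**Theorem 3.3.** *Suppose that $(\alpha,\beta)=(l_0c/12,\,l_0\nu/12)$ does not belong to $\mathcal T_b$. Then $\mathcal K(l_0,l,\nu,c)$ contains a problem on $\mathbb R$ for which either (1.1) has no solution or some $\mathcal A_n$ vanishes.*

*Proof.* After rescaling the variable we may assume $l_0=1$ and $l=b$. Take $x_0=0$.

If $\nu>1/4$, use $F(x)=x-\nu-x^2$, $\delta F(x,y)=1-x-y$ and $x_{-1}=0$. If $\lambda_0c\ge1$, use $F\equiv-\nu$, $\delta F(x,y)=\min\{1,|x-y|\}$ and $x_{-1}=-c$. In both cases $\mathcal A=1$, the problem lies in the class, and there is no solution.

Now let $\nu\le1/4$ and $\lambda_0c<1$. We construct the orbit first and the function afterwards. Put

$$E(x,y)=\begin{cases}\frac14\min\{b|x-y|,\ |x|+|y|,\ 2\},&|x-y|<2,\\ -1,&|x-y|\ge2.\end{cases}$$

Then

$$|E(x,y)|\le\tfrac12\min\{b|x-y|,\ |x|+|y|\}. \tag{3.5}$$

Starting from $x_{-1}=-c$, $d_{-1}=c$ and $d_0=\nu$, define

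$$x_{n+1}=x_n+d_n,\quad w_n=\lambda_nd_{n-1}=|x_n-y_n|,\quad E_n=E(x_n,y_n),\quad h_n=\tfrac14\min\{bd_n,\nu\},$$

where $y_n$ is given by (1.2). As long as $w_{n+1}<2$, set

$$d_{n+1}=d_n\,\frac{E_n+h_n/2}{1+E_{n+1}}. \tag{3.6}$$

Let $N\ge1$ be the first index with $w_N\ge2$. We claim that $N$ is finite.

Suppose that it is not. Then $0\le E_n\le1/2$ and $0<d_n\le\nu$ for all $n$. Write $g(s)=\min\{bs,\max\{\nu,s\}\}$ and $P_n=\max\{d_n,w_n\}$. For $n\ge1$ we have $x_n\ge\nu$, so $4E_n\ge g(w_n)$, and also $4h_n=g(d_n)$. For $n=0$ we have $4E_0=w_0$, $4h_0=\nu$ and $g(P_0)=P_0$. In both cases $E_n+h_n/2\ge g(P_n)/8$, and therefore

$$d_{n+1}\ge d_n\,g(P_n)/12.$$

Since $g(12s)/12=\min\{bs,\max\{\beta,s\}\}$, induction gives $d_n\ge12t_n$ and $P_n\ge12p_n$. But $P_n<2$, so $(\alpha,\beta)\in\mathcal T_b$, a contradiction.

For $0\le n<N$, let $T$ be the symmetric tent function of height $h_n$ on $[x_n,x_{n+1}]$. Let $T=0$ elsewhere. Then $T$ is Lipschitz with constant $b/2$. Also $0\le T(x)\le|x|/2$, because the first tent has slope $1/2$ and the others have height at most $\nu/4$. Define

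$$F'=1-T,\qquad F(0)=-(1+E_0)\nu,\qquad \delta F(x,y)=F'(x)+E(x,y).$$

We have $\mathcal A=1+E_0\ge1$, so (3.5) and the bounds on $T$ give (3.1) and (3.2). The problem therefore belongs to the class.

Finally, $\delta F(x_n,y_n)=1+E_n$ for $0\le n\le N$. If $n<N$ and $F(x_n)=-(1+E_n)d_n$, then the method moves from $x_n$ to $x_{n+1}$, and

$$F(x_{n+1})=F(x_n)+d_n(1-h_n/2)=-d_n(E_n+h_n/2).$$

By (3.6) and induction, the method produces $x_1,\dots,x_N$. At that point $F(x_N)\ne0$ and $\mathcal A_N=0$. $\square$

Combining these two theorems with Lemmas 2.1 and 2.3 gives two exact thresholds.

**Corollary 3.4.** *Fix $l_0>0$.*

(a) *For a given $l\ge l_0$, there exist $c,\nu>0$ guaranteeing convergence to a solution throughout $\mathcal K(l_0,l,\nu,c)$ if and only if $\rho>0$.*

(b) *Such $c,\nu$ can be chosen independently of $l$ if and only if $|\theta_n|$ grows at most exponentially.*

**Remark 3.5.** The weakest criterion of [4], numbered (2.31) there, implies $\mu l_0\nu<1$ and $l_0l\nu^2<1$. Theorem 3.2 shows that neither restriction is necessary, even up to a constant factor. For Newton's method, criteria that do not involve $l$ were already known [8]. By Theorem 3.3, no criterion based on $l_0,l,\nu,c$ and $\{\theta_n\}$ can enlarge the region of Theorem 3.2 by more than the factor $288$. We have not optimized this factor. For Newton's method and the secant method with $l=l_0$, the classical constants [12] are better than ours.

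## 4. Local convergence and its limits

Let $0<K_0\le K$. Consider all problems with $F(x^*)=0$, $F'(x^*)$ invertible and $U(x^*,1/(2K_0))\subseteq D$ that satisfy, for $x,y,z\in D$, the conditions of [4, Theorem 4.1]:

$$\|F'(x^*)^{-1}(\delta F(x,y)-F'(x^*))\|\le K_0(\|x-x^*\|+\|y-x^*\|), \tag{4.1}$$

$$\|F'(x^*)^{-1}(\delta F(x,y)-F'(z))\|\le K(\|x-z\|+\|y-z\|). \tag{4.2}$$

Let $R$ be the supremum of the $r\ge0$ such that, for every such problem and all $x_{-1},x_0\in D\cap U(x^*,r)$, the method is well defined and converges to $x^*$.

**Theorem 4.1.** *For every real sequence $\{\theta_n\}$,*

$$\frac{\rho}{9K_0}\le R\le\frac{15\rho}{K_0}.$$

*If $\rho>0$, $0<\kappa<1$ and $x_{-1},x_0\in\overline U(x^*,\kappa\rho/(9K_0))$, then for all $n\ge0$*

$$\|x_n-x^*\|\le\frac{\rho\,\kappa^{\Phi_{n+2}}}{9K_0},\qquad \|y_n-x^*\|\le\frac{\kappa^{\Phi_{n+1}}}{3K_0}. \tag{4.3}$$

*Proof.* We may assume $x^*=0$, $F'(0)=I$ and $K_0=1$. Take $t_n,p_n$ from Lemma 2.1(b), and suppose that $9\|x_k\|\le t_k$ for $k\le n$. Since $t_n\le t_{n-1}$,

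$$9\|y_n\|\le t_n+2\lambda_nt_{n-1}\le3p_n.$$

Thus $y_n\in D$. By (4.1), $\|\mathcal A_n-I\|\le4p_n/9$, so $\|\mathcal A_n^{-1}\|\le9/5$. Since $\delta F(z,z)=F'(z)$, condition (4.1) also gives $\|F(x_n)-x_n\|\le\|x_n\|^2\le p_n\|x_n\|/9$. Therefore

$$\|x_{n+1}\|\le\tfrac95\|\mathcal A_nx_n-F(x_n)\|\le p_n\|x_n\|\le t_{n+1}/9.$$

This proves (4.3) and the lower bound.

For the upper bound, first take $x+x^2$ with its ordinary divided difference and $x_{-1}=x_0=-1/2$. This shows that $R\le1/2$. Now let $0<r<R$ and $F(x)=x+x^2/4$. Set $\delta F(x,y)=0$ if $|x|\le1$ and $|x-y|\ge3$, and set $\delta F(x,y)=F'(x)+|x-y|/2$ otherwise. Then $|\delta F(x,y)-F'(x)|\le|x-y|/2$, which gives (4.1) and (4.2) with both constants equal to $1$.

Start from $x_{-1}=-r$ and $x_0=r$, and put $w_n=|x_n-y_n|$. The method is well defined because $r<R$. By induction, $0<x_n\le1$, $w_n<3$ and

$$\frac{x_{n+1}}{x_n}=\frac{x_n/4+w_n/2}{1+x_n/2+w_n/2}\le\frac35.$$

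Hence $w_n\ge\frac25\lambda_n|x_{n-1}|$ for all $n\ge0$, and

$$x_{n+1}\ge\tfrac1{15}\,x_n\max\{x_n,\lambda_n|x_{n-1}|\}.$$

Take (2.1) with $b=1$ and $\alpha=\beta=r/15$. Induction gives $15t_n\le|x_n|$ and $15p_n\le\max\{x_n,\frac52w_n\}<15$. Thus $r\le15\rho$. $\square$

The last counterexample, like those of Theorem 3.3, uses the freedom in the choice of $\delta F$. We now show that the obstruction persists for a fixed function with its ordinary divided difference $\delta f(x,y)=f[x,y]$.

Let $f$ be a real $C^3$ function near a zero $x^*$, with $f'(x^*)f''(x^*)\ne0$. The method is invariant under affine changes of the variable and under scaling of $f$. We may therefore assume

$$x^*=0,\qquad f(x)=x+x^2+O(x^3). \tag{4.4}$$

One step of the method then reads

$$x_{n+1}=x_ny_nH(x_n,y_n),\qquad H(x,y)=\frac{f[0,x,y]}{f[x,y]}. \tag{4.5}$$

The function $H$ is Lipschitz near the origin, and $H(0,0)=1$. So for every sufficiently small $\eta\in(0,1/4]$ we have, on $[-\eta,\eta]^2$,

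$$f[x,y]\ne0,\qquad \tfrac12\le H\le2,\qquad \Big|\log\frac{H(x',y')}{H(x,y)}\Big|\le\frac{|x-x'|+|y-y'|}{100\eta}. \tag{4.6}$$

**Theorem 4.2.** *Let $f\in C^3$ and $\eta\in(0,1/4]$ satisfy (4.4) and (4.6), and let $0<r\le\eta$. Suppose that $|y_n|\le\eta$ for all $n$ whenever $x_{-1},x_0\in[-r,r]$. Then $r\le C_0\rho$, where $C_0$ is an absolute constant.*

*Proof.* For $z\in(0,r]$, start from $x_0=z$ and $x_{-1}=\pm z$. The sign is fixed so that $|y_0|=(|\theta_0|+\lambda_0)z$. Put $q_n=y_nH(x_n,y_n)$. Then $x_{n+1}=q_nx_n$ and $|q_n|\le1/2$, so $|x_n|$ is nonincreasing.

If $n\ge1$ and $\theta_n\notin\{0,1\}$, write

$$y_n=(1-\theta_n)x_{n-1}(1+v_n),\qquad v_n=\frac{\theta_nq_{n-1}}{1-\theta_n}.$$

Call $z$ *resonant at $n$* if $1/41<|v_n|<41$. At all other indices, no $z$ is called resonant. If $z$ is not resonant at $n$, then

$$|y_n|\ge\tfrac12\max\{|\theta_nx_n|,\lambda_n|x_{n-1}|\}\ge\tfrac14\max\{|x_n|,\lambda_n|x_{n-1}|\}, \tag{4.7}$$

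where the second inequality uses $|\theta_n|+\lambda_n\ge1$. We shall find a $z$ comparable to $r$ that is never resonant.

*Step 1: orbits separate.* Let $m\ge1$, and let $z<z'$ both be nonresonant at all indices below $m$. Primes refer to the orbit of $z'$. By (4.7), we may define

$$a_n=\log|x_n'/x_n|\quad(-1\le n\le m),\qquad g_n=\log|y_n'/y_n|\quad(0\le n<m).$$

We claim that

$$\tfrac43a_n\le a_{n+1}\le\tfrac{11}5a_n\qquad(0\le n<m). \tag{4.8}$$

We prove this by induction, together with the assertion

$(I_n)$: $\ 0<a_{n-1}\le a_n\le\frac{11}5a_{n-1}$, and if $a_n<1$ then $x_{n-1}x_{n-1}'>0$ and $x_nx_n'>0$.

Assertion $(I_0)$ holds because $a_{-1}=a_0=\log(z'/z)$. We shall use the inequality

$$|u-u'|\le\max\{|u|,|u'|\}\,|\log(u'/u)|\qquad(uu'>0). \tag{4.9}$$

Assume $(I_n)$ for some $n<m$. We first show that

$$a_{n-1}-\frac{a_n}{20}\le g_n\le a_n+\frac{a_n}{20},\qquad\text{and}\qquad y_ny_n'>0\ \text{ if }a_n<1. \tag{4.10}$$

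If $n=0$ or $\theta_n\in\{0,1\}$, this is clear, since $y_n$ is a fixed multiple of $x_n$ or of $x_{n-1}$.

Otherwise $\log|v_n'/v_n|=a_n-a_{n-1}\in[0,a_n]$. Put $\hat v=v$ for $|v|\le1/41$ and $\hat v=1/v$ for $|v|\ge41$. Then

$$\log|1+v|=\log^+|v|+\log(1+\hat v).$$

On passing from $v_n$ to $v_n'$, the first term increases by an amount in $[0,a_n-a_{n-1}]$. For the second term we check that $|\hat v_n'-\hat v_n|\le2a_n/41$. This is trivial if $a_n\ge1$. If $a_n<1$, then $v_n$ and $v_n'$ have the same sign by $(I_n)$. Their moduli lie on the same side of the resonant interval, because $2\log41>1$. So (4.9) applies to $\hat v_n,\hat v_n'$, and in addition $1+v_n$ and $1+v_n'$ have the same sign. In either case the second term changes by at most $\frac{41}{40}\cdot\frac{2a_n}{41}=\frac{a_n}{20}$. This proves (4.10).

In particular $0<g_n\le2a_n$. Both $|x_n-x_n'|$ and $|y_n-y_n'|$ are therefore at most $2\eta a_n$. This is trivial if $a_n\ge1$, and follows from (4.9) if $a_n<1$. By (4.5) and (4.6),

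$$|a_{n+1}-a_n-g_n|\le a_n/25.$$

Since $1+\frac5{11}-\frac1{20}-\frac1{25}>\frac43$ and $2+\frac1{20}+\frac1{25}<\frac{11}5$, we obtain (4.8). If $a_{n+1}<1$, then $a_n<1$, and (4.5) gives $x_{n+1}x_{n+1}'>0$. Thus $(I_{n+1})$ holds.

*Step 2: few points are resonant.* Let $Z_m$ be the set of $z$ whose first resonance occurs at $m$. For $z<z'$ in $Z_m$, estimate (4.8) gives

$$2\log41>\log|v_m'/v_m|=a_m-a_{m-1}\ge\tfrac13\left(\tfrac43\right)^{m-1}\log(z'/z).$$

So $\log Z_m$ is contained in an interval of length $6(3/4)^{m-1}\log41$. These lengths add up to $24\log41$. Hence some $z\in[41^{-25}r,r]$ is never resonant.

*Step 3: conclusion.* For this $z$, relations (4.5)–(4.7) give

$$|x_{n+1}|\ge\tfrac18|x_n|\max\{|x_n|,\lambda_n|x_{n-1}|\}.$$

Take (2.1) with $b=1$ and $\alpha=\beta=z/8$. Induction gives $8t_n\le|x_n|$, and then $8p_n\le4|y_n|\le1$ by (4.7). Thus $\rho\ge z/8$, and the theorem holds with $C_0=8\cdot41^{25}$. $\square$

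For polynomials we can dispense with any assumption on the size of the nodes. It is enough that the iteration can be carried out.

**Theorem 4.3.** *Let $f$ be a real polynomial satisfying (4.4). Let $R_f$ be the supremum of the $r\ge0$ such that $\mathcal A_n\ne0$ for all $n$ whenever $x_{-1},x_0\in\mathbb C$ and $|x_{-1}|,|x_0|<r$. There is a constant $C_f$, depending only on $f$, such that for every real sequence $\{\theta_n\}$*

$$C_f^{-1}\rho\le R_f\le C_f\,\rho.$$

*Proof.* The lower bound follows from Theorem 4.1, applied on the unit disc of $\mathbb C$ with $K=K_0$ sufficiently large.

For the upper bound, let $0<r<R_f$, and fix a complex zero $\zeta$ of $f'$. The pair $x_{-1}=x_0=\zeta$ gives $\mathcal A_0=0$, so $r\le|\zeta|$. Fix $\xi_{-1},\xi_0\in[-1,1]$, and start from $x_{-1}=\xi_{-1}z$ and $x_0=\xi_0z$. Then $x_n$, $y_n$ and $\mathcal A_n$ are rational functions of $z$ without poles in $|z|<r$, and $\mathcal A_n$ has no zeros there. By (4.5) and induction, as $z\to0$,

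$$x_n=O(z^{\Phi_{n+2}}),\qquad y_n=O(z^{\Phi_{n+1}}),\qquad \mathcal A_n=1+O(z^{\Phi_{n+1}}).$$

The degree of a sum, product or quotient of rational functions is at most the sum of their degrees. Each step of the method uses a fixed number of these operations. Hence $\deg\mathcal A_n\le\Gamma^{n+1}$, where $\Gamma\ge1$ depends only on $\deg f$, and not on the parameters.

It follows that $\mathcal A_n$ is a product of at most $2\Gamma^{n+1}$ factors $(1-z/z_j)^{\pm1}$ with $|z_j|\ge r$. The coefficient of $z^k$ in $\log\mathcal A_n$ therefore has modulus at most $2\Gamma^{n+1}r^{-k}$, and it vanishes for $k<\Phi_{n+1}$. Let $0<\varepsilon\le1/(2\Gamma^2)$. Since $n+1\le2\Phi_{n+1}$,

$$|\log\mathcal A_n(z)|\le4\Gamma^{n+1}\varepsilon^{\Phi_{n+1}}\le4(\Gamma^2\varepsilon)^{\Phi_{n+1}}\le4\Gamma^2\varepsilon\qquad(|z|\le\varepsilon r). \tag{4.11}$$

We have $f[x,y]=1+x+y+O(x^2+y^2)$. So we can choose $\eta$ satisfying (4.6) and such that, for real $x$ and $y$,

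$$|f[x,y]-1|\ge\eta/4\qquad\text{whenever }|x|\le\eta/2,\ |y|=\eta. \tag{4.12}$$

Now fix $\varepsilon$, depending only on $f$, so small that $\varepsilon|\zeta|\le\eta/2$ and that (4.11) implies $|\mathcal A_n-1|<\eta/4$.

Suppose that $|x_n(z)|\le\eta/2$ for all $z\in[0,\varepsilon r]$, as is true for $n=0$. By (4.12), $|y_n(z)|$ never equals $\eta$ on this interval. Since $y_n(0)=0$, continuity gives $|y_n|<\eta$ there. Then $|x_{n+1}|\le|x_n|/2$, and the induction continues.

As $\xi_{-1}$ and $\xi_0$ were arbitrary, Theorem 4.2 applies with $\varepsilon r$ in place of $r$. Hence $r\le C_0\rho/\varepsilon$. $\square$

Corollary 3.4 and Theorems 4.1–4.3 combine as follows.

**Corollary 4.4.** *Fix $0<K_0\le K$ and $0<l_0\le l$. For a real sequence $\{\theta_n\}$ the following are equivalent.*

(a) *$\rho>0$.*

(b) *The radius $R$ is positive.*

(c) *Some $c,\nu>0$ guarantee convergence to a solution throughout $\mathcal K(l_0,l,\nu,c)$.*

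(d) *For one, or for every, real $C^3$ function satisfying (4.4), $\sup_n|y_n|$ tends to $0$ as the real starting points tend to $0$.*

(e) *For one, or for every, real polynomial satisfying (4.4), the method is well defined for all complex starting points near $0$.*

*If $\inf\lambda_n>0$, these statements are also equivalent to (1.5).*

For regularly growing parameters, the failure affects every real orbit that does not terminate.

**Theorem 4.5.** *Suppose that $\lambda_n\ge1$, that $\lambda_{n+1}/\lambda_n$ is eventually nondecreasing, and that $\mathcal B=\infty$. Let $x^*$ be a simple zero of a function $f\in C^2(\mathbb R)$ with $0<\inf f''\le\sup f''<\infty$. Then no real orbit of (1.2) with $\delta f(x,y)=f[x,y]$ converges to $x^*$, unless $x_n=x^*$ for some $n$.*

*Proof.* Let $x^*=0$, and suppose that $x_n\to0$ with all $x_n\ne0$. For large $n$ put

$$s_n=y_n\,\frac{f[0,x_n,y_n]}{f[0,x_n]},\qquad\text{so that}\qquad x_{n+1}=\frac{s_n}{1+s_n}\,x_n. \tag{4.13}$$

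Then $s_n\notin\{0,-1\}$, and $|s_n/y_n|$ lies between two positive constants.

Since $\mathcal B=\infty$, the ratios $\lambda_{n+1}/\lambda_n$ are unbounded, so they tend to infinity. Writing $\log\lambda_n$ as a telescoping sum and changing the order of summation, we also get $\sum\varphi^{-n}\log(\lambda_{n+1}/\lambda_n)=\infty$.

From $x_{n-1}-x_n=x_n/s_{n-1}$ we obtain

$$y_ns_{n-1}=x_n(s_{n-1}+1-\theta_n).$$

Here $s_{n-1}=O(|y_{n-1}|)=o(\lambda_{n-1})=o(\lambda_n)$, because $x_n\to0$. Thus $|s_ns_{n-1}|/(\lambda_n|x_n|)$ eventually lies between two positive constants. Compare the indices $n+1$ and $n$, and use $|s|/|1+s|\ge\frac12\min\{1,|s|\}$. We find $C$ and $N$ such that

$$|s_{n+1}|\ge e^{\gamma_n}|s_{n-1}|\min\{1,|s_n|\}\quad(n\ge N),\qquad \gamma_n=\log\frac{\lambda_{n+1}}{\lambda_n}-C. \tag{4.14}$$

After increasing $N$, the numbers $\gamma_n$ with $n\ge N$ are nondecreasing and at least $1$.

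Let $W_n=\log^+(1/|s_n|)$ for $n=N-1$ and $n=N$, and let

$$W_{n+1}=\max\{0,\ W_n+W_{n-1}-\gamma_n\}\qquad(n\ge N).$$

By (4.14), $\log^+(1/|s_n|)\le W_n$ for all $n\ge N$. Suppose that $W_{n+1}>0$ for all $n\ge N$. Then the nonnegative numbers $V_n=\varphi^{-n}(\varphi W_n+W_{n-1})$ satisfy $V_{n+1}=V_n-\varphi^{-n}\gamma_n$. This is impossible, since $\sum\varphi^{-n}\gamma_n=\infty$.

So $W_{n+1}=0$ for some $n\ge N$. Then $W_n\le\gamma_n\le\gamma_{n+1}$, hence $W_{n+2}=0$, and all later terms vanish too. Consequently $|s_k|\ge1$ for large $k$, and (4.14) gives $|s_{k+1}|\ge e|s_{k-1}|$. Therefore $\sum1/|s_k|<\infty$. By (4.13),

$$\frac1{|x_{k+1}|}\le\Big(1+\frac1{|s_k|}\Big)\frac1{|x_k|},$$

so $1/|x_k|$ is bounded. This contradicts $x_k\to0$. $\square$

## 5. Numerical examples

**Example 5.1.** The radius (1.4) can be exact. Let $K=K_0$ and $\theta_n=1+\lambda$ with $\lambda\ge0$, so that $\mu=\lambda+2$ and $R^*=1/((4\lambda+3)K)$. Take $F(x)=x-Kx|x|$, the usual extremal function for Newton's method (see [7]), with its ordinary divided difference. If $x_0=-x_{-1}=R^*$, then $y_0=(1+2\lambda)R^*$ and

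$$x_1=-\frac{Kx_0y_0}{1-K(x_0+y_0)}=-R^*.$$

By symmetry the orbit is a cycle of period two.

**Example 5.2.** For variable parameters, (1.4) can be too small by an arbitrarily large factor. Let $\theta_n=0$ except at one index $m$, where $\lambda_m=\Lambda\ge1$. Since $\Phi_{n+1}\ge\Phi_{m+1}\Phi_{n-m-1}$ for $n>m$, formula (2.3) gives

$$\rho=\Lambda^{-1/\Phi_{m+1}},\qquad\text{whereas}\qquad R^*<\frac1{4\Lambda K_0}.$$

For $m=9$ and $\Lambda=10^6$, Theorem 4.1 gives $R>0.086/K_0$, while $R^*<2.5\times10^{-7}/K_0$.

**Example 5.3.** Let $f(x)=x^2-2$ and

$$\theta_n=1+2^{k_n},\qquad k_n=\big\lfloor\varphi^n/(n+1)^\tau\big\rfloor,\qquad\tau>0.$$

Then $\mathcal B<\infty$ exactly when $\tau>1$. In that case the method converges to $\sqrt2$ from all nearby starting pairs, with R-order at least $\varphi$ by (4.3).

If $\tau\le1$, Theorem 4.5 applies, because the second differences of $k_n$ tend to infinity. Rational starting points produce rational iterates, which cannot land on $\sqrt2$. So no rational starting pair yields convergence to $\sqrt2$.

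**Example 5.4.** Let $\theta_n=1$ for $n=1$ and for even $n$, and let $\theta_n\le0$ for odd $n\ge3$. Take (2.1) with $b=1$ and $\alpha=\beta=r$. As long as the earlier $p_n$ are at most $1$, we have $t_2=r^4$ and, for $k\ge1$,

$$p_{2k}=t_{2k},\qquad p_{2k+1}=\lambda_{2k+1}t_{2k},\qquad t_{2k+2}=\lambda_{2k+1}t_{2k}^3.$$

Taking logarithms shows that $\rho>0$ if and only if $\sum_{k\ge1}3^{-k}\log\lambda_{2k+1}<\infty$. Since $3>\varphi^2$, this can hold while $\mathcal B=\infty$. Thus $\rho$ cannot be replaced by the series (1.5) for all sequences.

Now apply these parameters to $f(x)=x+x^2$ on the whole real line, with $x_0>-1/2$. The iteration is $x_{n+1}=x_ny_n/(1+x_n+y_n)$. For $n\ge1$, induction gives $y_n\ge0$ and $0\le x_{n+1}\le x_n$, and every Newton step at least halves $x_n$. These real orbits therefore converge to $0$ even when $\rho=0$. So Theorem 4.3 needs complex starting points, and the hypotheses on the parameters in Theorem 4.5 cannot be replaced by $\rho=0$ alone.
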